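# The Price of Max-p Aggregation: Conformal Prediction with Partially Disclosed Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A test point may come from any of $K$ source distributions, and often all that is revealed is a set $S$ of candidate sources. We show that if this disclosure can depend on the outcome, every valid prediction method is dominated by max-p aggregation of fixed per-source p-values. We then study the price of this structure: the worst-case ratio between the size of the best max-p set and that of an oracle set designed for the revealed $S$. At equal miscoverage the price is $(1+o(1))\sqrt K$, whereas standard scores pay order $K$. The price has a sharp transition. It remains of order $\sqrt K$ while the max-p set is allowed less than twice the oracle's miscoverage, and it has order $K^{1/3}$ for every allowance factor in $[2,4)$. No constant allowance brings it below order $K^{1/4}$. The cube-root rate is attained by randomly intersecting two oracle sets. We also construct one family of p-values that serves all candidate sets and all levels at price $O(\sqrt{K\log\log K})$, or $O(\sqrt{K\log K})$ with source-specific levels. Both orders are optimal when a source may consist of several distributions. Split conformal calibration makes all the constructions valid in finite samples.

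## 1 Introduction

Conformal prediction turns a fitted model into a prediction set with finite-sample coverage (Vovk et al., 2005). For data from $K$ heterogeneous sources, two extremes are well understood. If the source of the test point is known, one calibrates within that source (Romano et al., 2020). If it is unknown, Yang and Jin (2026) take the maximum of $K$ conformal p-values, and show that a suitable score makes the resulting set asymptotically optimal. Their score is designed for one collection of sources and one level. They leave guarantees with inferred sources as an open question.

We study the range between these extremes. Let $Z=(X,Y)$ be the test point. At prediction time we learn a set $S\subseteq[K]$ containing its source, and we report a prediction set $\hat C_S$, which we identify with its graph. We make no assumption on how $S$ was produced. Thus we require

$$
\mathbb P\big(Z\in \hat C_{\sigma(Z)}\big)\ge 1-\alpha \tag{1}
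$$

whenever $Z$ is drawn from a source $k$ and $\sigma$ is a measurable rule with $k\in\sigma(z)$ for all $z$. Three situations lead to this requirement.

**Voluntary disclosure.** People may state a protected attribute, give a coarse category, or decline to answer. Their choice may be related to the outcome.

**Inferred sources.** Side information may narrow down the source at deployment. If it was absent from the calibration data, its dependence on $Y$ is unknown.

**Coherence.** One may ask that ruling out a source never adds a label to the prediction set. Together with validity for each single source, this implies (1).

Computing a separate optimal set for every $S$ does not achieve (1). Suppose source $k$ puts mass $\alpha$ on a private region of size $1$, mass $\alpha$ on a shared region of size $\sqrt K$, and the rest on a core of negligible size. The optimal set for a known source uses its private region. The optimal set for an unknown source uses the shared region. If people disclose exactly when their outcome is in the shared region, both regions are missed and the miscoverage is $2\alpha$. A valid method must decide in advance which region covers each source, and every such decision loses a factor of order $\sqrt K$ for some $S$.

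### 1.1 Preview of Results

We first show that (1) forces the max-p form. The remaining question is how efficient max-p aggregation can be when its scores are fixed before $S$ is known. We compare the max-p set at miscoverage $\alpha$ with the smallest set that covers the sources in $S$ at miscoverage $\varepsilon\le\alpha$.

| Chosen after the scores | Oracle miscoverage | Worst-case price |
|---|---|---|
| $S$ | $\varepsilon=\alpha$ | $(1+o(1))\sqrt K$ |
| $S$ | $1<\alpha/\varepsilon<2$ | $\Theta(\sqrt K)$ |
| $S$ | $2\le\alpha/\varepsilon<4$ | $\Theta(K^{1/3})$ |
| $S$ | fixed $\alpha/\varepsilon\ge4$ | between $\Omega(K^{1/4})$ and $K^{1/3}$ |
| $S$ and $\alpha$ | $\varepsilon=\alpha$ | $\Theta(\sqrt{K\log\log K})$ |
| one level per source | the same levels | $\Theta(\sqrt{K\log K})$ |

The lower bounds in the last two rows use sources made of several distributions. The others use one distribution per source.

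Our contributions are as follows.

- We show that max-p aggregation is necessary and sufficient for (1). Our lower bounds therefore apply to every valid method, at every sample size.
- We prove the square-root and cube-root laws. The main tool is an inequality for pairwise intersections in an arbitrary set system (Theorem 3.2).
- We determine the additional cost of serving all levels at once.
- We give a calibrated procedure whose size guarantee needs only a total-variation bound on the fitted models.

**Related work.** Our benchmark is the oracle of Yang and Jin (2026). The necessity of the max-p form parallels the partitioning principle in multiple testing. The closest quantitative results concern universal set cover (Jia et al., 2005). Appendix A discusses these connections, and Appendix B contains all proofs.

## 2 Max-p Aggregation under Partial Disclosure

Let $\mu$ be a $\sigma$-finite measure on the space $\mathcal Z$ of test points, used to measure size. The product of a covariate measure with counting or Lebesgue measure gives the marginal program of Yang and Jin (2026). Fixing $x$ and taking $\mathcal Z=\mathcal Y$ gives their pointwise program.

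Source $k$ is a finite family $\mathcal P_k$ of distributions with $\mu$-densities. It is *simple* if it has one member, and *composite* otherwise. A composite source describes, for example, a demographic group spread over hospitals whose identities are never revealed. Requirement (1) applies to every member.

A randomized set is a measurable $g:\mathcal Z\to[0,1]$, with size $|g|=\int g\,d\mu$. It *covers source $k$ at level $t$* if $\int g\,dP\ge t$ for all $P\in\mathcal P_k$. For nonempty $S\subseteq[K]$ and $\varepsilon\in(0,1)$, the oracle size is

$$
V(S,\varepsilon)=\min\{|g|: g\text{ covers every }k\in S\text{ at level }1-\varepsilon\}.
$$

Let $\xi\sim\mathrm{Unif}[0,1]$ be independent of $Z$. A p-value $p_k(z,\xi)\in[0,1]$ is *valid* if $\mathbb P(p_k(Z,\xi)\le\alpha)\le\alpha$ for all $\alpha$ whenever $Z\sim P\in\mathcal P_k$. The max-p set is

$$
C(S,\alpha)=\Big\{(z,\xi):\max_{k\in S}p_k(z,\xi)>\alpha\Big\}.
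$$

We write $|C(S,\alpha)|$ for its $\mu$-measure averaged over $\xi$.

**Theorem 2.1 (Necessity of max-p aggregation).** *Max-p sets built from valid p-values satisfy (1). Conversely, fix the sources and let $(\hat C_S)_S$ be random sets that are independent of the test point and satisfy (1). Then there are valid p-values with $|C(S,\alpha)|\le\mathbb E\,\mu(\hat C_S)$ for every $S$.*

If an inferred $S$ omits the true source with probability at most $\beta$, a union bound gives the max-p set coverage at least $1-\alpha-\beta$, as in Berger and Boos (1994).

## 3 The Price of Max-p Aggregation

### 3.1 A Fixed Level

Define

$$
R_K(\alpha,\varepsilon)=\sup_{\mu,\ \mathcal P_1,\dots,\mathcal P_K}\ \inf_{\text{valid }p_1,\dots,p_K}\ \max_{S\ne\varnothing}\ \frac{|C(S,\alpha)|}{V(S,\varepsilon)} .
$$

Two standard choices of score have a ratio that is linear in $K$.

- *Each source's own density.* Let source $k$ put mass $\varepsilon$ on a private atom of size $1$ and the rest on a shared atom of size $1/\varepsilon$. For $\varepsilon\le\alpha\le1/2$, each highest-density set contains its private atom. The ratio at $S=[K]$ is at least $\varepsilon K$.
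- *Thresholds of one shared score.* The $K$ per-source sets are then nested, so the largest covers every source. If the sources are uniform on disjoint sets of size $1$, the ratio at some singleton is at least $(1-\alpha)K$.

The best scores do polynomially better.

**Theorem 3.1 (Square-root and cube-root laws).** *Let $0<\varepsilon\le\alpha\le1/2$ and $\kappa=\alpha/\varepsilon$.*

1. *We have $R_K(\alpha,\varepsilon)\le\sqrt K$, and $R_K(\alpha,\alpha)/\sqrt K\to1$ as $K\to\infty$.*
2. *If $\kappa\ge2$, then $R_K(\alpha,\varepsilon)\le K^{1/3}$.*
3. *Let $d=\lfloor\kappa\rfloor+1$. There is $c_\kappa>0$, depending only on $\kappa$, such that*
$$
R_K(\alpha,\varepsilon)\ge c_\kappa K^{\theta_d},\qquad \theta_d=\frac{\lfloor d^2/4\rfloor}{d(d-1)} .
$$

*For every collection of sources there are p-values satisfying the upper bounds. The lower bounds hold with simple sources.*

Since $\theta_2=1/2$ and $\theta_3=\theta_4=1/3$, the theorem gives the exact order for all $\kappa\in[1,4)$. Since $\theta_d>1/4$, the price is polynomial for every $\kappa$. For example, max-p sets with 90% coverage can always be kept within a factor $K^{1/3}$ of all the 95% oracles. Against the 94% oracles, the worst-case factor has order $\sqrt K$.

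The upper bounds come from a statement that does not involve the source distributions.

**Theorem 3.2 (Mixing and intersecting).** *Let $\mathcal S$ be a family of nonempty subsets with union $[K]$. For each $S\in\mathcal S$, let $A_S$ be a randomized set with $0<|A_S|<\infty$.*

1. *There are $g_k\in\operatorname{conv}\{A_S:k\in S\}$ with $|\max_{k\in S}g_k|\le\sqrt K\,|A_S|$ for all $S\in\mathcal S$.*
2. *There are $g_k\in\operatorname{conv}\{A_SA_{S'}:k\in S\cap S'\}$ with $|\max_{k\in S}g_k|\le K^{1/3}|A_S|$ for all $S\in\mathcal S$.*

The product $A_SA_{S'}$ represents the intersection of two sets, whose miscoverage is at most the sum of theirs. This is why the transition occurs at $\kappa=2$.

A larger constant allowance also removes the need to fix the level.

**Corollary 3.3.** *For any sources there are valid p-values with $|C(S,\alpha)|\le K^{1/3}\,V(S,\alpha/8)$ for all $S$ and all $\alpha\in(0,1)$.*

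### 3.2 All Levels at Once

We now compare with the oracle at the same level, for all levels simultaneously. A *request* is a nonzero vector $u\in[0,1)^K$ of coverage targets. Let $V(u)$ be the least size of a randomized set covering each source $k$ at level $u_k$, and put

$$
C(u)=\bigcup_{k}\{p_k>1-u_k\}.
$$

Let $\mathcal M_{\rm all}$ be the set of all requests. Let $\mathcal M_{\rm com}$ consist of the common-level requests $u=(1-\alpha)\mathbf 1_S$, for which $C(u)=C(S,\alpha)$. For either menu $\mathcal M$, define

$$
R_K(\mathcal M)=\sup_{\mu,\ \mathcal P_1,\dots,\mathcal P_K}\ \inf_{\text{valid }p_1,\dots,p_K}\ \sup_{u\in\mathcal M}\frac{|C(u)|}{V(u)},
$$

where composite sources are allowed.

**Theorem 3.4 (Level-free scores).** *For $K\ge16$, up to universal constant factors,*

$$
R_K(\mathcal M_{\rm com})\asymp\sqrt{K\log\log K},\qquad R_K(\mathcal M_{\rm all})\asymp\sqrt{K\log K}.
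$$

The upper bounds do not depend on the number of distributions within a source. If only simple sources are allowed, the upper bounds still hold, and Theorem 3.1 gives the lower bound $(1-o(1))\sqrt K$.

## 4 A Finite-Sample Algorithm

We state the procedure for simple sources $P^{(1)},\dots,P^{(K)}$. Each has a training fold and $n$ i.i.d. calibration points $Z_i^{(k)}$. For a composite source, one calibrates on each member and takes the maximum.

1. Fit working distributions $\hat P^{(k)}\ll\mu$ on the training folds.
2. Construct p-values $q_k$ for the working distributions as in Section 3.
3. Draw independent uniforms $\xi_i^{(k)}$ and set
$$
\hat p_k(z,\xi)=\frac{1+\#\{i:q_k(Z_i^{(k)},\xi_i^{(k)})\le q_k(z,\xi)\}}{n+1}.
$$
4. Given $S$ and $\alpha$, report $\hat C(S,\alpha)=\{\max_{k\in S}\hat p_k>\alpha\}$.

At a fixed level, step 2 computes an oracle set for each $S$ in the family $\mathcal S$ of possible disclosures. The weights in Theorem 3.2 then solve a convex program with at most $K|\mathcal S|^2$ variables. This is exponential in $K$ if every subset can be disclosed.

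**Theorem 4.1 (Finite-sample validity and size).** *The sets $\hat C(S,\alpha)$ satisfy (1) for every $\alpha$, whatever the working distributions. Suppose also that $\max_k\mathrm{TV}(P^{(k)},\hat P^{(k)})\le\delta$. For $\eta\in(0,1)$, put*

$$
\Delta=\delta+\frac1n+\sqrt{\frac{\log(2K/\eta)}{2n}} .
$$

*With probability at least $1-\eta$ given the training folds, the following hold for all $S$.*

1. *If the $q_k$ come from Theorem 3.1(2) with parameters $(\alpha',\alpha'/2)$, where $2\delta<\alpha'\le\min(\alpha-\Delta,1/2)$, then*
$$|\hat C(S,\alpha)|\le K^{1/3}\,V(S,\alpha'/2-\delta).$$
2. *If $K\ge16$ and the $q_k$ come from Theorem 3.4 for $\mathcal M_{\rm com}$, then for all $\alpha\in(\Delta+\delta,1)$ and a universal constant $C_0$,*
$$|\hat C(S,\alpha)|\le C_0\sqrt{K\log\log K}\;V(S,\alpha-\Delta-\delta).$$

Here $V$ is the oracle size for the true sources. No smoothness or uniqueness of the oracle solutions is required.

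## 5 Conclusion

Arbitrary partial disclosure forces max-p aggregation, and its worst-case price is $(1+o(1))\sqrt K$. Allowing twice the oracle's miscoverage lowers the price to order $K^{1/3}$. Two gaps remain. For $\alpha/\varepsilon\ge4$, we only place the exponent between $\theta_d$ and $1/3$. For simple sources, we do not know whether the logarithmic factors in Theorem 3.4 are needed.

## References

- Aldirawi, T. and Guo, W. (2026). Group-conditional conformal risk control: exact guarantees, limits, and overlapping extensions. arXiv:2611.10472.
- Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.
- Bhattacharyya, A., Ding, T. and Barber, R. F. (2026). Conformal prediction with macro-coverage guarantees. arXiv:2606.28598.
- Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica* 50.
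- Finner, H. and Strassburger, K. (2002). The partitioning principle: a powerful tool in multiple decision theory. *Ann. Statist.* 30.
- Gabriel, K. R. (1969). Simultaneous test procedures: some theory of multiple comparisons. *Ann. Math. Statist.* 40.
- Grandoni, F., Gupta, A., Leonardi, S., Miettinen, P., Sankowski, P. and Singh, M. (2013). Set covering with our eyes closed. *SIAM J. Comput.* 42.
- Hardy, G. H. (1925). Notes on some points in the integral calculus, LX. *Messenger of Math.* 54.
- Hore, R., Chatterjee, A. and Choudhury, S. (2026). Multi-source conformal prediction: leveraging heterogeneity via localization. arXiv:2609.14531.
- Jia, L., Lin, G., Noubir, G., Rajaraman, R. and Sundaram, R. (2005). Universal approximations for TSP, Steiner tree, and set cover. *STOC*.
- Katz, N. H. and Tao, T. (1999). Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.* 6.
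- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Romano, Y., Barber, R. F., Sabatti, C. and Candès, E. (2020). With malice toward none: assessing uncertainty via equalized coverage. *Harvard Data Science Review* 2.
- Tibshirani, R. J., Barber, R. F. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Yang, Y. and Jin, Y. (2026). Multi-distribution robust conformal prediction. arXiv:2601.02998.

## Appendix A. Related Work

**Conformal prediction with several constraints.** Yang and Jin (2026) introduced max-p aggregation for multiple sources and characterized the oracle for a fixed collection of them. Bhattacharyya et al. (2026) take maxima of thresholds to meet several macro-coverage constraints. Aldirawi and Guo (2026) study the validity and conservativeness of unions over overlapping groups. Hore et al. (2026) combine sources by localization. Tibshirani et al. (2026) treat score optimality for one distribution through the Neyman–Pearson lemma. We know of no earlier work that bounds the efficiency of one family of scores against the oracles for all subsets of sources.

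**Coherent tests.** Monotonicity of $\hat C_S$ in $S$ is coherence in the sense of Gabriel (1969). Theorem 2.1 is an elementary analogue of the partitioning principle (Finner and Strassburger, 2002). When $\mu$ is an alternative distribution, $|g|$ is a type II error. Section 3 then bounds the cost of coherence against that alternative.

**Universal algorithms.** In universal set cover, each of $n$ elements is assigned a set before it is known which elements must be covered. Jia et al. (2005) proved an $O(\sqrt{n\log n})$ upper bound and an $\Omega(\sqrt n)$ lower bound on the resulting ratio. Theorem 3.2(1) is a fractional counterpart with no logarithm and a sharp constant. Our projective-plane example is in the spirit of their lower bound. Grandoni et al. (2013) design assignments against a distribution of requests, as we do after applying the minimax theorem. For $K=1$, the game in Appendix B.5 is a fractional form of online bidding (Chrobak et al., 2008).

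**Counting configurations.** The proof of Theorem 3.2(2) counts short paths in two ways, using the fact that their endpoints identify a source. This style of argument is familiar from Katz and Tao (1999). To our knowledge, the inequality itself is new.

## Appendix B. Technical Proofs

Integrals without a stated measure are with respect to $\mu$. The lower-bound examples use finitely many atoms of specified sizes. Replacing the atoms by disjoint intervals of those lengths gives regression examples.

### B.1 Preliminaries and Proof of Theorem 2.1

Randomized sets form a weak-* compact subset of $L^\infty(\mu)$. Coverage constraints are weak-* closed, and size is lower semicontinuous. For a request $u$, the region where at least one of the finitely many densities exceeds a small constant is feasible and has finite size. Hence $V(u)$ is finite, attained and positive. The function $V$ is also convex and nondecreasing, so $V(u')\to V(u)$ as $u'\downarrow u$.

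**Lemma B.1.** *For each $k$, let $\mathcal T_k\subset(0,1)$ be countable. Suppose $g_{k,t}$ covers source $k$ at level $t$ and is pointwise nondecreasing in $t\in\mathcal T_k$. Put $g_{k,0}=0$. Then there are valid p-values with $|C(u)|\le|\max_kg_{k,u_k}|$ whenever all $u_k\in\mathcal T_k\cup\{0\}$.*

*Conversely, valid p-values yield such functions $g_{k,t}$ for all $t\in(0,1)$, with $|C(u)|\ge|\max_kg_{k,u_k}|$.*

*Proof.* Set
$$p_k(z,\xi)=1-\sup\{t\in\mathcal T_k:g_{k,t}(z)\le\xi\},$$
with $\sup\varnothing=0$. Let $0<s<1-\alpha$. If $p_k\le\alpha$, then $g_{k,t}(Z)\le\xi$ for some $t>s$. These events are nested in $t$, and each has probability at most $1-s$. Letting $s\uparrow1-\alpha$ proves validity. For $t\in\mathcal T_k$, the event $p_k>1-t$ implies $\xi<g_{k,t}(z)$, which gives the size bound.

For the converse, take $g_{k,t}(z)=\mathbb P_\xi(p_k(z,\xi)>1-t)$. ∎

*Proof of Theorem 2.1.* If $k\in\sigma(Z)$, the max-p set covers $Z$ whenever $p_k>\alpha$. This proves (1).

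Conversely, let $G_S(z)=\mathbb P(z\in\hat C_S)$ and $g_k=\min_{S\ni k}G_S$. Apply (1) to the rule that selects a minimizing $S$ at each $z$. It shows that $g_k$ covers source $k$ at level $1-\alpha$. Also $\max_{k\in S}g_k\le G_S$, and $|G_S|=\mathbb E\,\mu(\hat C_S)$. Now apply Lemma B.1 with $\mathcal T_k=\{1-\alpha\}$. ∎

### B.2 Proof of Theorem 3.2

Write $c_S=|A_S|$. Let $\mathcal F_k$ be the finite family $\{A_S:k\in S\}$ in part 1, and $\{A_SA_{S'}:k\in S\cap S'\}$ in part 2.

**Step 1: duality.** Consider weights $w_S>0$ with $\sum_Sw_Sc_S=1$, and measurable functions $y_{k,S}\ge0$, $k\in S$, with $\sum_{k\in S}y_{k,S}\le1$. Put

$$
r_k=\sum_{S\ni k}w_S\,y_{k,S}.
$$

For any $g_k\in\operatorname{conv}\mathcal F_k$,

$$
\max_S\frac{|\max_{k\in S}g_k|}{c_S}=\sup_{w,y}\sum_k\int g_kr_k .
$$

The admissible arrays $(w_S,\,w_Sy_{k,S})$ form a convex set. The sum on the right is bilinear in this array and the mixing weights. It depends on the array only through the finitely many bounded numbers $\int fr_k$, $f\in\mathcal F_k$. By the minimax theorem, the minimum of the left side over $(g_k)$ equals

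$$
\sup_{w,y}\sum_km_k,\qquad m_k=\min_{f\in\mathcal F_k}\int fr_k .
$$

Fix $w$ and $y$. It remains to bound $\sum_km_k$.

**Step 2: a second-moment bound.** Define

$$
W=\sum_Sw_SA_S,\qquad N_k=\sum_{S\ni k}\frac{w_S}{c_S}>0,\qquad \beta_k=\sum_{S\ni k}w_Sc_S\int y_{k,S}W .
$$

Then $\int W=1$ and $\sum_k\beta_k\le1$. By Cauchy–Schwarz and $y_{k,S}^2\le y_{k,S}$, we have $r_k^2\le N_k\sum_{S\ni k}w_Sc_Sy_{k,S}$. Hence

$$
\int r_k^2\,W\le N_k\beta_k. \tag{2}
$$

**Step 3: part 1.** For $S\ni k$, Cauchy–Schwarz gives
$$m_k^2\le\Big(\int A_Sr_k\Big)^2\le c_S\int A_Sr_k^2.$$
Multiply by $w_S/c_S$, sum over $S\ni k$, and use (2). This gives $m_k^2\le\beta_k$, so $\sum_km_k\le\sqrt K$.

**Step 4: part 2.** All $A_S$ vanish where $W=0$. Define

$$
J(S,S')=\int_{\{W>0\}}\frac{A_SA_{S'}}{W},\qquad\text{so that}\qquad\sum_{S'}w_{S'}J(S,S')=c_S .
$$

If $k\in S\cap S'$, then Cauchy–Schwarz, $A_SA_{S'}\le1$ and (2) give

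$$
m_k^2\le\Big(\int A_SA_{S'}r_k\Big)^2\le J(S,S')\,N_k\beta_k. \tag{3}
$$

Now put

$$
\gamma_k=\sum_{S\ni k}\ \sum_{S'\ni k}\frac{w_S}{c_S}\,w_{S'}\,J(S,S')\int A_S\,y_{k,S'} .
$$

Since $\sum_{k\in S'}\int A_Sy_{k,S'}\le c_S$, we have

$$
\sum_k\gamma_k\le\sum_{S,S'}w_Sw_{S'}J(S,S')=\sum_Sw_Sc_S=1 .
$$

On the other hand, inserting (3) and summing over $S'$ gives

$$
N_k\beta_k\gamma_k\ \ge\ m_k^2\sum_{S\ni k}\frac{w_S}{c_S}\int A_Sr_k\ \ge\ N_km_k^3 .
$$

The last step uses $\int A_Sr_k\ge\int A_S^2r_k\ge m_k$. Thus $m_k^3\le\beta_k\gamma_k$, and Hölder's inequality yields

$$
\sum_km_k\le K^{1/3}\Big(\sum_k\beta_k\Big)^{1/3}\Big(\sum_k\gamma_k\Big)^{1/3}\le K^{1/3}. \qquad∎
$$

### B.3 Proof of Theorem 3.1

**Upper bounds.** Apply Theorem 3.2 to sets $A_S$ attaining $V(S,\varepsilon)$. In part 1, $g_k$ covers source $k$ at level $1-\varepsilon$. In part 2 it does so at level $1-2\varepsilon$, because
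$$1-A_SA_{S'}\le(1-A_S)+(1-A_{S'}).$$
Lemma B.1 supplies the p-values.

For the lower bounds, Lemma B.1 lets us work with functions $g_k$ covering source $k$ at level $1-\alpha$. Duplicating sources shows that a lower bound for $K_0$ sources holds for all $K\ge K_0$.

**The sharp constant.** Let $q$ be prime. Take as sources the $K_0=q^2+q+1$ points of a projective plane of order $q$. The space $\mathcal Z$ has one atom of size $1$ for each of the $K_0$ lines, and a core atom of size $\eta$. Source $k$ puts mass $\alpha/q$ on each of the $q+1$ lines through $k$, and the rest on the core.

Let $S_\ell$ be the set of points on line $\ell$. The core together with the atom $\ell$ covers $S_\ell$ at level $1-\alpha$, so $V(S_\ell,\alpha)\le1+\eta$. Coverage of source $k$ forces $\sum_{\ell\ni k}g_k(\ell)\ge1$. Distinct lines meet in exactly one point, so

$$
\sum_\ell\Big|\max_{k\in S_\ell}g_k\Big|\ \ge\ \sum_\ell\sum_{k\in\ell}\ \sum_{\ell'\ni k,\ \ell'\ne\ell}g_k(\ell')\ \ge\ qK_0 .
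$$

Some line therefore has ratio at least $q/(1+\eta)$. Let $\eta\downarrow0$. By the prime number theorem, we can choose $q=(1-o(1))\sqrt K$ with $K_0\le K$.

**Part 3.** Let $t=\lfloor d/2\rfloor$, $m=\binom dt$ and $q=\lfloor K^{1/m}\rfloor$. A source is an array $k=(k_I)\in[q]^m$, indexed by the $t$-element subsets $I\subseteq[d]$. For $j\in[d]$, define the atom

$$
z_j(k)=\big(j,(k_I)_{I\ni j}\big).
$$

All these atoms have size $1$, as does one additional core atom. Source $k$ puts mass $\varepsilon$ on each $z_j(k)$ and the rest on the core. This is possible because $d\varepsilon\le\alpha+\varepsilon\le1$.

For each $j$, partition the sources according to $(k_I)_{I\not\ni j}$. A cell $S$ has $q^{\binom{d-1}{t-1}}$ members, and their atoms $z_j(k)$ are distinct. For $i\ne j$, the atom $z_i(k)$ takes only $q^{\binom{d-2}{t-2}}$ values on $S$, where $\binom{d-2}{-1}=0$. Keeping those atoms and the core gives

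$$
V(S,\varepsilon)\le d\,q^{\binom{d-2}{t-2}} .
$$

Coverage at level $1-\alpha$ forces $\sum_jg_k(z_j(k))\ge d-\kappa>0$ for every $k$. Averaging over $j$ and $k$, we find an index $j$ and a cell $S$ of its partition with

$$
\Big|\max_{k\in S}g_k\Big|\ \ge\ \sum_{k\in S}g_k(z_j(k))\ \ge\ \frac{d-\kappa}{d}\,q^{\binom{d-1}{t-1}} .
$$

The ratio is thus at least $(d-\kappa)d^{-2}q^{\binom{d-2}{t-1}}$. Finally, $q\ge K^{1/m}/2$ and

$$\binom{d-2}{t-1}\Big/m=\frac{t(d-t)}{d(d-1)}=\theta_d. \qquad∎$$

### B.4 Proof of Corollary 3.3

For $i\ge2$, let $g_k^{(i)}$ be the functions constructed for Theorem 3.1(2) with parameters $(2^{-i},2^{-i-1})$. By a union bound, $\inf_{j\ge i}g_k^{(j)}$ covers source $k$ at level $1-2^{1-i}$. These functions increase with $i$, so Lemma B.1 applies.

Given $\alpha$, take the least $i$ with $2^{1-i}\le\alpha$. Then $2^{-i-1}>\alpha/8$, and

$$
|C(S,\alpha)|\le\Big|\max_{k\in S}g_k^{(i)}\Big|\le K^{1/3}V(S,2^{-i-1})\le K^{1/3}V(S,\alpha/8). \qquad∎
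$$

### B.5 Proof of Theorem 3.4

#### B.5.1 Reduction to a finite game

Let $\mathcal Q$ be a finite list of requests, with costs $c_a>0$. A *demand* is a pair $e=(k,t)$ such that $t=a_k>0$ for some $a\in\mathcal Q$. Request $a$ *meets* $e$, written $e\preceq a$, if $a_k\ge t$. An *assignment* $x$ gives each demand a probability vector $x_e$ on the requests that meet it. Define

$$
\mathrm{cost}_x(b)=\sum_ac_a\max_{e\preceq b}x_e(a),\qquad \mathrm{val}(\mathcal Q,c)=\min_x\max_{b\in\mathcal Q}\frac{\mathrm{cost}_x(b)}{c_b}.
$$

**Lemma B.2.** *For either menu, $R_K(\mathcal M)$ equals the supremum $\rho$ of $\mathrm{val}(\mathcal Q,c)$ over finite lists from $\mathcal M$ and all costs.*

*Proof that $R_K(\mathcal M)\le\rho$.* Fix the sources and a list $\mathcal Q$. Let $A_a$ attain $c_a=V(a)$, and let $x$ be an optimal assignment. Set

$$
g_{k,t}=\max_{\text{demands }(k,s),\ s\le t}\ \sum_ax_{(k,s)}(a)A_a .
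$$

These functions are nondecreasing in $t$, and $g_{k,t}$ covers source $k$ at level $t$ for each demand $(k,t)$. For $b\in\mathcal Q$,
$$\Big|\max_kg_{k,b_k}\Big|\le\mathrm{cost}_x(b)\le\rho V(b).$$

Now consider families $(g_{k,t})$ indexed by all rational $t\in(0,1)$, in the product weak-* topology. Monotonicity and coverage are closed constraints. So are the size bounds, because $|\max_kg_k|$ is the supremum of $\sum_k\int_{F_k}g_k$ over disjoint sets $F_k$ of finite measure. We have shown that any finitely many of these constraints can be satisfied together. By compactness, all constraints for rational requests in $\mathcal M$ can be satisfied together.

After a change on a null set, Lemma B.1 gives valid p-values with $|C(u)|\le\rho V(u)$ for rational $u\in\mathcal M$. For general $u\in\mathcal M$, take rational $u'\downarrow u$ in $\mathcal M$, and use $C(u)\subseteq C(u')$ and $V(u')\to V(u)$.

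*Proof that $R_K(\mathcal M)\ge\rho$.* Fix $(\mathcal Q,c)$, and let $t_1<\dots<t_m$ be the positive levels that occur. Put $\lambda=1/(2|\mathcal Q|)$, fix $\zeta\in(0,1/2)$, and set $\tau_i=1/2-\lambda\zeta^i$ for $0\le i\le m$. Replacing each $t_i$ by $\tau_i$ turns $a$ into a request $\tilde a$ in the same menu.

Let $\mathcal Z$ consist of a core $o$ of size $\zeta$, atoms $z_a$ of size $c_a$, and a sink $z_\infty$ of large size $H$. For each demand $e=(k,t_i)$, include in $\mathcal P_k$ the distribution $P_e$ that puts

- mass $\tau_{i-1}$ on $o$;
- mass $\lambda\zeta^{i-1}$ on each $z_a$ with $e\preceq a$;
- the remaining mass on $z_\infty$.

A source with no demands is a point mass at $o$.

The set $\{o,z_a\}$ has $P_e$-mass $1/2$ if $e\preceq a$. Otherwise its mass is $\tau_{i-1}\ge\tilde a_k$. Hence $V(\tilde a)\le c_a+\zeta$.

Take any finite $R>R_K(\mathcal M)$ and p-values with ratio at most $R$. For $e=(k,t_i)$, let $g_e=g_{k,\tau_i}$ be the function from Lemma B.1. The size bound gives $g_e(z_\infty)\le R(\max_ac_a+\zeta)/H$, which is at most $\lambda\zeta^m$ for large $H$. Coverage under $P_e$ gives

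$$
\tau_i\le\tau_{i-1}+\lambda\zeta^{i-1}\sum_{a:\,e\preceq a}g_e(z_a)+\lambda\zeta^m ,
$$

so the sum is at least $1-2\zeta$. Normalize its terms to obtain $x_e$. Since $g_e\le g_{k,\tilde b_k}$ whenever $e\preceq b$,

$$
(1-2\zeta)\,\mathrm{cost}_x(b)\le|C(\tilde b)|\le R(c_b+\zeta).
$$

Letting $\zeta\downarrow0$ gives $\mathrm{val}(\mathcal Q,c)\le R$. ∎

#### B.5.2 Upper bounds for the game

The cost is convex in $x$. By the minimax theorem, it suffices to bound $\min_x\sum_b\pi_b\,\mathrm{cost}_x(b)/c_b$ for each positive probability vector $\pi$. Put $\nu_a=\pi_a/c_a^2$, and choose $x_e(a)$ proportional to $\nu_a$ on the requests that meet $e$.

For each $k$, order $\mathcal Q_k=\{a:a_k>0\}$ by decreasing $a_k$, and denote this order by $\le_k$. For $\mathcal M_{\rm com}$, take all these orders to be restrictions of one order $\le$ on $\mathcal Q$. Put

$$
N_k(b)=\sum_{a\in\mathcal Q_k,\ a\le_kb}\nu_a .
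$$

For $a\le_kb$ in $\mathcal Q_k$, let $\Gamma_k(a,b)=\Gamma_k(b,a)=1/N_k(b)$. Let $\Gamma_k=0$ outside $\mathcal Q_k\times\mathcal Q_k$. If $b$ meets a demand of source $k$, so does every earlier request in $\mathcal Q_k$. The quantity to be bounded is therefore at most

$$
\Phi=\sum_{a,b}\nu_a\nu_b\,c_ac_b\,\max_k\Gamma_k(a,b).
$$

**Pairs with very different costs.** Define
$$(H_kf)(b)=N_k(b)^{-1}\sum_{a\le_kb}\nu_af_a.$$
The weighted Hardy inequality (Hardy, 1925) states that $\|H_kf\|_p\le\frac p{p-1}\|f\|_p$ in $\ell^p(\mathcal Q_k,\nu)$ for $p>1$. Take $f=c^{1/2}$ and $h=c^{3/2}$, so that $\|f\|_4\le1$ and $\|h\|_{4/3}\le1$. Then

$$
\sum_{a,b}\nu_a\nu_bf_ah_b\,\Gamma_k(a,b)\le\langle H_kf,h\rangle+\langle f,H_kh\rangle\le\tfrac43+4 .
$$

If $c_a$ and $c_b$ differ by a factor of at least $K$, then $c_ac_b\le K^{-1/2}(f_ah_b+h_af_b)$. Summing over $k$, such pairs contribute at most $\frac{32}3\sqrt K$ to $\Phi$.

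**Reduction to one block.** Every other pair lies within a block $\{a:K^j\le c_a<K^{j+2}\}$, $j\in\mathbb Z$. Each request belongs to two blocks. Deleting the requests outside a block can only increase the kernels inside it. Moreover, $\Phi$ is homogeneous of degree one in $\pi$, and it is unchanged when all costs are rescaled with $\pi$ fixed. At the price of a factor $2$, we may therefore assume

$$
1\le c_a<K^2,\qquad\sum_a\pi_a=1,\qquad\text{and hence}\quad\sum_a\nu_a\le1 .
$$

For each $k$, the entries of $\Gamma_k$ whose later request $b$ has $N_k(b)\le K^{-5}$ contribute at most $2K^4\cdot K^{-5}$. Together they contribute at most $2$. Let $\Gamma_k'$ be the kernel with these entries set to zero. Then

$$
\sum_{a\le_kb}\nu_a\nu_b\,\Gamma_k'(a,b)^2=\sum_{b\in\mathcal Q_k:\,N_k(b)>K^{-5}}\frac{\nu_b}{N_k(b)}\le1+5\log K=:\Lambda. \tag{4}
$$

Indeed, the first term is at most $1$, and each later term is at most the increment of $\log N_k$.

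**Arbitrary requests.** By Cauchy–Schwarz and (4), the remaining part of $\Phi$ is at most

$$
\Big(\sum_{a,b}\pi_a\pi_b\Big)^{1/2}\Big(\sum_k\sum_{a,b}\nu_a\nu_b\,\Gamma_k'(a,b)^2\Big)^{1/2}\le\sqrt{2K\Lambda}.
$$

This proves $R_K(\mathcal M_{\rm all})=O(\sqrt{K\log K})$.

**Common-level requests.** Here we use the common order. For $a\le b$, put $D(a,b)=\Lambda^{-1}+\sum_{a\le s\le b}\pi_s$. Comparing the sum over $a$ with an integral gives

$$
\sum_{a\le b}\frac{\pi_a\pi_b}{D(a,b)}\le\int_0^1\frac{dv}{\Lambda^{-1}+v}=\log(1+\Lambda). \tag{5}
$$

For any $k$ and any position $s\in\mathcal Q$,

$$
\sum_{a\le s\le b}\nu_a\nu_b\,\Gamma_k(a,b)^2=N_k(s)\sum_{b\in\mathcal Q_k,\ b\ge s}\frac{\nu_b}{N_k(b)^2}\le2 .
$$

This is immediate if $N_k(s)=0$. Otherwise, the term $b=s$ contributes at most $1$, and the later terms contribute at most $1$ by telescoping $1/N_k$. Multiplying by $\pi_s$, summing over $s$, and using (4), we obtain

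$$
\sum_{a\le b}\nu_a\nu_b\,\Gamma_k'(a,b)^2D(a,b)\le3. \tag{6}
$$

Cauchy–Schwarz with (5) and (6) bounds the remaining part of $\Phi$ by $2\sqrt{3K\log(1+\Lambda)}$. This proves $R_K(\mathcal M_{\rm com})=O(\sqrt{K\log\log K})$.

#### B.5.3 Lower bounds for the game

Index the requests by $(s,\omega)\in[T]\times[M]$, where $M$ is a sufficiently large power of two. Request $(s,\omega)$ has *class* $s$ and cost $2^s$.

A *track* is a set of edges $(s,s+d)$ on $[T]$ with a common length $d$, together with a power of two $r\ge2^d$. Each track has its own $r^2$ sources. They are labelled $(i,j)$, where $i$ is a residue modulo $r2^d$ and $j$ is a residue modulo $r2^{-d}$. Congruences with $i$ and $j$ below use these respective moduli.

**Lemma B.3.** *Suppose no edge belongs to two tracks. Suppose also that, for each edge $(s,s+d)$ and each source $(i,j)$ of its track, there is a demand $e$ with these properties:*

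- *(a) It is met by all $(s,\omega)$ with $\omega\equiv i$, and by all $(s+d,\omega)$ with $\omega\equiv j$.*
- *(b) If $(s',\omega')$ meets it, then either $s'\ge s$ and $\omega'\equiv i$, or $s'\ge s+d$ and $\omega'\equiv j$.*

*Then $\mathrm{val}(\mathcal Q,c)\ge\frac1{2T}\sum_{\text{edges}}r$.*

*Proof.* Put $w_b=1/(Mc_b)$, so that $\sum_bw_bc_b=T$. Let $e$ be one of the stated demands, and let $a=(s',\omega')$ meet it. Define charges $y_e(b,a)$ as follows.

- If the first alternative in (b) holds, set $y_e(b,a)=2^{s-s'-1}$ for all $b=(s+d,\omega)$ with $\omega\equiv j$.
- Otherwise, set $y_e(b,a)=2^{s+d-s'-1}$ for all $b=(s,\omega)$ with $\omega\equiv i$.

All other charges are zero. By (a), every charged $b$ meets $e$. The charged requests have total $w$-weight $2^{-s}/r$ in the first case and $2^{-s-d}/r$ in the second. In both cases,

$$
c_a\sum_bw_b\,y_e(b,a)=\frac1{2r}.
$$

Now fix $b$ and $a=(s',\omega')$. A demand that charges this pair belongs to an edge joining the class of $b$ to some $s^*\le s'$. The value $s^*$ determines the edge and its track. The residues of $a$ and $b$ then determine the source. Hence
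$$\sum_ey_e(b,a)\le\sum_{s^*\le s'}2^{s^*-s'-1}\le1.$$
For any assignment $x$, it follows that

$$
\sum_bw_b\,\mathrm{cost}_x(b)\ \ge\ \sum_e\sum_ax_e(a)\,c_a\sum_bw_b\,y_e(b,a)=\sum_{\text{edges}}r^2\cdot\frac1{2r}.
$$

Dividing by $T$ proves the lemma. ∎

In the two constructions below, unused sources always receive level zero.

**Arbitrary requests.** Let $D$ be the largest integer with $D4^D\le K$. Let $r$ be the largest power of two with $Dr^2\le K$. Then $r\ge2^D$ and $r>\frac12\sqrt{K/D}$.

Take $T=2D$. For each $d\in[D]$, form one track with parameter $r$ from all edges of length $d$. Request $(s,\omega)$ assigns source $(i,j)$ of this track the level

$$
\frac{\max\{\,s\,\mathbf 1[\omega\equiv i],\ (s-d)_+\,\mathbf 1[\omega\equiv j]\,\}}{T+1}.
$$

For the edge $(s,s+d)$, the demand at level $s/(T+1)$ satisfies (a) and (b). There are at least $D^2$ edges, so
$$\mathrm{val}\ge rD/4\ge\sqrt{KD}/8.$$
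Since $D\asymp\log K$, this is the required bound for $\mathcal M_{\rm all}$.

**Common-level requests.** Let $h$ be the largest integer such that $T=2^h$ satisfies $h(T2^T)^2\le4K$. Then $h\ge1$ and $h\asymp\log\log K$. Let $B$ be the largest power of two with $hB^2\le4K$. Then $B\ge T2^T$ and $B>\sqrt{K/h}$.

For each $L\in\{2,4,\dots,T\}$ and each pair $1\le s_1\le L/2<s_2\le L$, form a track with parameter $r=B/L$ and edges

$$
(s_1+vL,\ s_2+vL),\qquad 0\le v<T/L .
$$

Each such edge joins the two halves of a dyadic interval of length $L$, so no edge occurs twice. There are $L^2/4$ tracks for each $L$. They use $hB^2/4\le K$ sources in total, and $\sum_{\text{edges}}r=hTB/4$.

Request $(s,\omega)$ has the common level $s/(T+1)$. Its candidate set contains source $(i,j)$ of track $(L,s_1,s_2)$ exactly when

$$
\big[s\equiv s_1\ (\mathrm{mod}\ L)\text{ and }\omega\equiv i\big]\quad\text{or}\quad\big[s\equiv s_2\ (\mathrm{mod}\ L)\text{ and }\omega\equiv j\big].
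$$

For the edge indexed by $v$, take the demand at level $(s_1+vL)/(T+1)$. Property (a) is immediate. Property (b) holds because $s_2+(v-1)L<s_1+vL$. Lemma B.3 gives
$$\mathrm{val}\ge hB/8\ge\sqrt{Kh}/8.$$
Together with Lemma B.2, this completes the proof of Theorem 3.4. ∎

### B.6 Proof of Theorem 4.1

Condition on the training folds. If the test point comes from source $k$, its score is exchangeable with the $n$ calibration scores of that source. Hence $\mathbb P(\hat p_k\le\alpha)\le\alpha$. Since $k\in\sigma(Z)$, requirement (1) follows.

Validity of $q_k$ under $\hat P^{(k)}$ implies that $q_k\le t$ has probability at most $t+\delta$ under $P^{(k)}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability that an empirical distribution function has uniform error above $v$ by $2e^{-2nv^2}$. A union bound over the sources shows that, with probability at least $1-\eta$,

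$$
\hat p_k(z,\xi)\le q_k(z,\xi)+\Delta\qquad\text{for all }k,z,\xi .
$$

On this event, $\hat C(S,\alpha)\subseteq\{\max_{k\in S}q_k>\alpha-\Delta\}$ for all $S$ and $\alpha$.

Let $\hat V$ be the oracle size for the working distributions. A set with true miscoverage at most $\varepsilon-\delta$ has working miscoverage at most $\varepsilon$. Hence $\hat V(S,\varepsilon)\le V(S,\varepsilon-\delta)$ for $\varepsilon>\delta$. Both size bounds now follow by applying Theorems 3.1(2) and 3.4 to the working distributions. ∎
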